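# Exactly Optimal Provisioning with Extendable Multi-timescale Cloud Contracts under Log-Convex Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—A provider of virtual network functions must choose the terms of its virtual machine contracts before it knows the demand. We solve this online problem exactly when contracts can be extended and the price of one more slot is a nonincreasing log-convex function of how far ahead it is bought, with a positive limit. Such prices can combine any number of time scales with deployment and backup costs. The price list defines a renewal process, and the optimal randomized competitive ratio equals the spot price divided by the offline cost per demand of that process. An optimal algorithm samples one imaginary future and reuses it for every decision. For proactive provisioning over a known horizon with bounded demand, a variant attains the exact minimax regret against the offline optimum. When contracts start immediately and cannot be extended, which is the parking permit problem, an explicit integral test gives the optimal ratio $R$ of every such price list up to $O(\log(1+R))$. For a fixed $\alpha\in(0,1)$, if a term of $\tau$ slots costs $\tau^\alpha$ up to length $H$ and the price then continues linearly, both ratios are asymptotic to $\Gamma(1+\alpha)\alpha^{-\alpha}(1-\alpha)^{\alpha-1}(\ln\ln H)^{1-\alpha}$.

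## I. INTRODUCTION

Network Function Virtualization lets a provider run firewalls, proxies and other virtual network functions (VNFs) on rented virtual machines (VMs). Longer contracts have lower rates, launching a VM has a deployment cost, and traffic that finds no VM ready needs expensive backup capacity. Each purchase is therefore a bet on demand at several time scales.

Zhang, Wu, Li and Lau [1] asked how online learning and online optimization should be combined for this task. Their algorithm forecasts demand by gradient descent and passes the forecasts to a 3-competitive purchase rule for two contract durations. This leaves open what the best provisioning rule is, what it should forecast, and how much a given price list forces it to overpay.

The theory of leasing answers the last question only for the worst price lists. With $K$ durations, the worst randomized ratio is $\ln K+\ln\ln K+O(1)$ [2], [3]. The lower bound uses widely separated durations and prices. A provider faces one particular list, whose time scales may overlap.

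We answer all three questions for log-convex price lists and extendable contracts. The right forecast comes from the prices. Let $p_j$ be the price of the slot $j$ steps ahead. We read $p_j/p_0$ as the probability that a demand now is followed by a demand $j$ slots later. Log-convexity ensures that some renewal process has exactly these probabilities. Our results are as follows.

*An exact competitive ratio.* The optimal randomized ratio is $p_0/\kappa$, where $\kappa$ is the long-run offline cost per demand of this process (Theorem 1). This holds for arbitrary integer demand, whether contracts start immediately or must be ordered one slot ahead. The optimal algorithm draws one sample path and one threshold, and is deterministic from then on.

*An exact regret.* For contracts ordered one slot ahead, a known horizon and bounded demand, a variant of the same rule has exactly the minimax regret against the offline optimum (Theorem 2).

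*Fixed terms.* For contracts that start immediately and cannot be extended, we determine the optimal ratio of each log-convex list up to an additive logarithmic term (Theorem 3). The right to extend is worth at most this term.

*A law of the iterated logarithm.* For power-law prices we find the growth rate and the leading constant (Theorem 4). With square-root prices up to term $H$, the optimal ratio is asymptotic to $\sqrt{\pi\ln\ln H}$. Rounding terms to powers of two and applying [2] or [3] gives only $O(\log\log H)$.

Sec. II discusses earlier work and Sec. III gives the model. Sec. IV treats extendable contracts and Sec. V treats fixed terms. Sec. VI evaluates the formulas on concrete prices, and Sec. VII concludes. Proofs are in the appendices.

## II. RELATED WORK

Optimal randomized algorithms are known for problems with one break-even decision. Karlin et al. [4] obtain $e/(e-1)$ for problems of ski-rental type. Lu et al. [5] carry this over to server provisioning, and Wang et al. [6] treat on-demand instances with one type of reservation. Lotker et al. [7] study multislope ski rental, where purchases do not expire.

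Meyerson [2] introduced the parking permit problem. The closest work is by Coester and Turoczy [3], who determine its worst-case deterministic ratio exactly and its worst-case randomized ratio within an additive constant. Our Alg. 2 uses their primal-dual update and rounding, which build on [8]. We add memoryless terms and a prior fitted to the prices. Splitting demand into layers is also a standard device [1], [9].

Random playouts have a long history in learning. They go back to Cover's minimax predictor [10] and were developed by Abernethy and Warmuth [11] and Rakhlin et al. [12]. Our contribution is to derive the playout law from the prices and to show that irrevocable contracts can implement the resulting strategy.

On the probabilistic side, Kaluza [13] showed that log-convex sequences are renewal sequences. Our construction is the discrete form of the random cutout sets in [14]. The lower bound in Sec. V follows the approach of Fristedt and Pruitt [15] and Jain and Pruitt [16] to small values of subordinators. We prove the uniform estimates that we need. Theorem 4 is an online counterpart of Taylor and Wendel's theorem on the exact Hausdorff measure of stable zero sets [17], which suggested it.

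## III. PROBLEM MODEL

### A. VM Demand and Contracts

As in [1], the flows through the service chains determine how many VMs of each type are needed. Costs add over types, so we treat one type. Its demand $v(t)\in\{0,1,2,\dots\}$ is revealed at the start of slot $t=1,\dots,T$.

A contract provides one VM for an interval of slots. Paying in slot $t$ for slot $t+j$ costs $p_j$, and payments are never refunded. There are two variants, distinguished by a lead time $\ell$.

- **Reactive ($\ell=0$).** A contract opened in slot $t$ starts in slot $t$. All demand is served by contracts.
- **Proactive ($\ell=1$).** A contract opened in slot $t\ge0$ starts in slot $t+1$. Uncovered demand uses backup VMs, at price $p_0$ per VM and slot.

In both variants a new contract of term $\tau$ costs
$$c(\tau)=p_\ell+p_{\ell+1}+\dots+p_{\ell+\tau-1}.$$

If contracts are *extendable*, then in slot $t$ a contract ending at $t+a$, with $a\ge0$, can be prolonged to $t+b$ for $p_{a+1}+\dots+p_b$. *Fixed-term* contracts lack this option. The reactive fixed-term problem is the parking permit problem with one permit for each duration and with integer demands.

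### B. Price Lists

Throughout, the price list is **log-convex**, by which we mean
$$p_0\ge p_1\ge\cdots,\qquad p_j^2\le p_{j-1}p_{j+1},\qquad p_\infty:=\lim_j p_j>0. \tag{1}$$
The middle condition says that the percentage discount for committing one more slot diminishes.

Examples are power laws with a floor, and all lists $p_j=p_\infty+\sum_k a_ke^{-j/\tau_k}$ with $a_k\ge0$ and finitely many arbitrary time scales $\tau_k$.

A deployment cost is included in $p_\ell$. In the reactive variant this always preserves (1), and extensions avoid the cost. In the proactive variant it preserves (1) if the backup price is at least $p_1^2/p_2$. There an extension avoids the cost if it is ordered before the contract's last slot.

### C. Online Decisions and the Offline Problem

Let $\mathrm{OPT}(v)$ be the least cost of serving a known demand sequence. A randomized online algorithm is $R$-competitive if its expected cost on every fixed sequence is at most $R\cdot\mathrm{OPT}(v)$ plus a constant independent of $v$ and $T$. Our competitive upper bounds need no additive constant. Write $R^*$ for the optimal ratio with extendable contracts and $R^{\rm fix}$ for the optimal ratio with fixed terms.

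The offline solution never needs an extension, since paying for a slot later is no cheaper. It never needs backup, since $p_0\ge c(1)$. So $\mathrm{OPT}(v)$ is the least value of $\sum_I c(|I|)$ over multisets of intervals that cover each slot $t$ at least $v(t)$ times. In particular $R^*\le R^{\rm fix}$.

For a finite set $A\subset\mathbb Z$, let $\Phi(A)$ be the least cost of covering $A$ by intervals.

**Lemma 1.** *The function $\Phi$ is monotone, translation invariant and submodular. Moreover,*
$$\mathrm{OPT}(v)=\sum_{i\ge1}\Phi(\{t:v(t)\ge i\}).$$

The proof is in Appendix A. We may therefore serve each layer $\{t:v(t)\ge i\}$ separately without loss, and we describe all algorithms for one layer.

## IV. ONLINE ALGORITHM FOR EXTENDABLE CONTRACTS

### A. Preliminaries

Let $A$ be a finite set of past demands, let $s>\max A$, and let $B\subset\{1,2,\dots\}$ be finite. Define
$$\Delta_s(A,B)=\Phi\big(A\cup\{s\}\cup(s+B)\big)-\Phi\big(A\cup(s+B)\big).$$
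This is the offline cost of one more demand at $s$, given the past $A$ and the imagined future $s+B$.

For infinite $B$, put $B_n=B\cap[1,n]$ and let $\Delta_s(A,B)=\lim_n\Delta_s(A,B_n)$. The limit exists by submodularity. When $A=\emptyset$ the value does not depend on $s$, and we write $\Delta(B)$.

**Lemma 2.**

*(a) $\Delta_s(A,B)$ is nonnegative and does not increase when $A$ or $B$ grows. Also $p_\infty\le\Delta(B)\le c(1)$.*

*(b) $\Delta_s(A,B)\le\Delta_{s+1}(A,B)$.*

*(c) $\Delta_s(A,B)=\Delta(B)$ whenever $p_\infty(s-\max A)\ge\Phi(A)$.*

The proof is in Appendix B.

### B. A Demand Model Derived from the Prices

By (1), the ratios $p_{j+1}/p_j$ are nondecreasing and tend to 1. So there are independent nonnegative integer variables $L_1,L_2,\dots$ with
$$\Pr[L_i\le j]=p_{j+1}/p_j\qquad(j\ge0).$$
Let slot $i$ *silence* the slots $i,\dots,i+L_i-1$. From now on, $B$ is the random set of positive slots that are never silenced. Put $u_j=p_j/p_0$.

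**Lemma 3.** *For $j\ge1$ we have $\Pr[j\in B]=u_j$. Given $j\in B$, the set $(B-j)\cap[1,\infty)$ is a copy of $B$ independent of $B_j$. The points $0=S_0<S_1<\cdots$ of $\{0\}\cup B$ have finite i.i.d. gaps. Finally, for all $t,j\ge0$,*
$$\Pr[t+j\in B\mid B_t]\le u_j. \tag{2}$$

Inequality (2) says that, against demand $B$, buying ahead never gains in expectation. This will give the lower bounds. The upper bounds come from the following identity. Write
$$m^n_s(A)=\mathbb E\,\Delta_s(A,B_n),\qquad m_s(A)=\mathbb E\,\Delta_s(A,B),\qquad \kappa=\mathbb E\,\Delta(B).$$

**Lemma 4.** *Let $t>\max A$ and $A'=A\cup\{t\}$. For every $n\ge0$,*
$$m^n_t(A)+\sum_{j=1}^n u_j\big[m^{n-j}_{t+j}(A)-m^{n-j}_{t+j}(A')\big]=\Phi(A')-\Phi(A). \tag{3}$$
*Moreover,*
$$m_t(A)+\sum_{j\ge1} u_j\big[m_{t+j}(A)-m_{t+j}(A')\big]=\Phi(A')-\Phi(A). \tag{4}$$

Both lemmas are proved in Appendix C.

### C. The Online Algorithm

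**Algorithm 1: PLAYOUT**

1. Draw $B$ and an independent $\theta$ uniform on $[0,p_0]$. Repeat until $\theta<\Delta(B)$. Set $A=\emptyset$.
2. At each demand slot $t$:
   - If $t$ is not reserved, pay $p_0$ to serve it. This opens a contract if $\ell=0$ and uses backup if $\ell=1$.
   - Add $t$ to $A$.
   - Reserve every slot $s>t$ with $\Delta_s(A,B)\le\theta$, paying only for those not yet reserved.

Lemma 2 shows that this is a legal strategy. By (b), the selected slots form an interval starting at $t+1$, possibly empty. By (c) and $\theta<\Delta(B)$, the interval is finite. By (a), it contains every future slot reserved earlier. So each update opens or extends a single contract.

If $\Sigma=\sum_{j\ge\ell}(p_j-p_\infty)$ is finite, only a finite part of $B$ matters. Indeed $0\le c(\tau)-p_\infty\tau\le\Sigma$, so an optimal cover never needs to bridge $2\Sigma/p_\infty$ or more empty slots. We can stop sampling at the first such gap and evaluate $\Phi$ by shortest paths. We do not claim a polynomial bound on the sample length.

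### D. Competitive Analysis

**Theorem 1.** *For every log-convex price list with extendable contracts, in both the reactive and the proactive variant,*
$$R^*=\frac{p_0}{\kappa},\qquad\text{where}\qquad \kappa=\mathbb E\,\Delta(B)=\lim_{T\to\infty}\frac{\mathbb E\,\Phi(B_T)}{\mathbb E|B_T|}.$$
*The expected cost of PLAYOUT is exactly $R^*\cdot\mathrm{OPT}(v)$ on every demand sequence.*

The reason is that the left side of (4), multiplied by $p_0/\kappa$, is the expected payment in slot $t$. The full proof is in Appendix D.

The theorem also applies to the architecture of [1], in which an external predictor supplies integer forecasts $\hat v(t)$ one slot early. Run the reactive algorithm on $\hat v$ and serve any excess at a backup price $\beta$. Since $\mathrm{OPT}(\hat v)\le\mathrm{OPT}(v)+c(1)\sum_t(\hat v(t)-v(t))^+$, the expected cost given the forecasts is at most
$$R^*\,\mathrm{OPT}(v)+\max\{R^*c(1),\beta\}\sum_t|\hat v(t)-v(t)|.$$

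### E. Regret Analysis

Now take the proactive variant with a known horizon $T$ and a known bound $v(t)\le V$. The *regret* is the expected cost minus $\mathrm{OPT}(v)$.

Run PLAYOUT on each of the $V$ layers, with three changes:

- Accept the first pair $(B,\theta)$.
- Select a slot $s\le T$ when $\Delta_s(A,B_{T-s})\le\theta$.
- Also apply this rule in slot 0, with $A=\emptyset$.

**Theorem 2.** *For every log-convex price list with proactive extendable contracts, the minimax regret over demand sequences of length $T$ bounded by $V$ is*
$$V\big(c(T)-\mathbb E\,\Phi(B_T)\big)=VT\big(p_\infty(1-1/R^*)+o(1)\big),$$
*where $o(1)$ refers to $T\to\infty$. The modified algorithm has exactly this regret on every such sequence.*

The proof is in Appendix E. So whenever $R^*>1$, sublinear regret requires a weaker benchmark than the offline optimum.

## V. ONLINE ALGORITHM FOR FIXED-TERM CONTRACTS

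In this section $\ell=0$, and prices are scaled so that $p_0=1$.

### A. An Integral Test

For $\lambda>0$ and $z\ge1$, define
$$U(\lambda)=\sum_{j\ge0}p_je^{-\lambda j},\qquad D(z)=\max\{\tau:c(\tau)\le z\}.$$
Thus $U(\lambda)$ is the expected price of a random term $N$ with $\Pr[N>j]=e^{-\lambda j}$, and $D(z)$ is the longest term that $z$ can buy. Put
$$J_R(z)=\sup_{\lambda>0}\Big[\frac{Rz}{U(\lambda)}-\lambda D(z)\Big],\qquad W(R)=\int_1^\infty e^{-J_R(z)}\,\frac{dz}{z},$$
$$\Lambda=\inf\{R\ge4:W(R)\le1\}.$$

Grouping the series in blocks of $\tau$ terms gives $U(1/\tau)\le2c(\tau)$. Taking $\lambda=1/D(z)$ then shows
$$J_R(z)\ge R/2-1\ge R/4\qquad(R\ge4). \tag{5}$$
Since $1/U$ is bounded and vanishes as $\lambda\to0$, the supremum is attained for $R\ge4$.

### B. Purchasing with Memoryless Terms

The algorithm takes finitely many rates $\lambda_k>0$ and weights $w_k>0$. The variable $x_k$ will be the probability of holding a live contract of class $k$.

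**Algorithm 2: MEMORYLESS**

Start with all $x_k=0$. In each slot $t$:

1. Multiply each $x_k$ by $e^{-\lambda_k}$, and set $y_t=0$.
2. If there is a demand, increase $y_t$ continuously, with $dx_k/dy_t=(x_k+w_k)/U(\lambda_k)$, until $\sum_kx_k=1$.
3. If this demand has no live contract, choose $k$ with probability proportional to the increase of $x_k$ in step 2. Buy a fresh random term $N$ with $\Pr[N>j]=e^{-\lambda_kj}$.

With deterministic terms, the weight of a time scale can expire all at once. Here it fades at a fixed rate, so what was learned in one period carries into the next.

### C. Competitive Analysis

**Theorem 3.** *There is an absolute constant $C$ such that, for every log-convex price list in the reactive variant, $\Lambda$ is finite and*
$$\Lambda-C\ln\Lambda\ \le\ R^*\ \le\ R^{\rm fix}\ \le\ \Lambda+C\ln\Lambda.$$
*MEMORYLESS, with suitable rates and weights, attains the upper bound.*

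The quantity $e^{-J_R(z)}$ plays two roles. It is roughly the prior weight that Alg. 2 needs in order to be $R$-competitive with contracts of price $z$. It is also roughly the probability that $B$ puts $Rz$ demands inside one such contract. If these numbers have a small sum, the algorithm can afford them all. If the sum is large, the offline solution covers almost all of $B$ cheaply. Appendices F and G prove the two directions.

## VI. PERFORMANCE ON CONCRETE PRICE LISTS

Both examples are reactive.

### A. A Deployment Cost and a Flat Rate

Let $p_0=n$ be a positive integer and $p_j=1$ for $j\ge1$. This is the short-term renewal problem of [1] with one-slot billing cycles. Each slot lies in $B$ independently with probability $1/n$, and $\Delta(B)=\min\{n,S_1\}$. Theorem 1 gives
$$R^*=\frac1{1-(1-1/n)^n}.$$
This is the classical ratio of [4], and PLAYOUT reduces to a random timeout.

### B. Power-Law Prices

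Fix $\alpha\in(0,1)$. Let $c(\tau)=\tau^\alpha$ for $\tau\le H$, and let $p_j=p_{H-1}$ for $j\ge H$. The sequence $\alpha\int_0^1(j+x)^{\alpha-1}dx$ is log-convex by the Cauchy–Schwarz inequality. So is its maximum with a constant. Hence (1) holds.

**Theorem 4.** *For these lists, as $H\to\infty$, both $R^*$ and $R^{\rm fix}$ equal*
$$(1+o(1))\,C_\alpha(\ln\ln H)^{1-\alpha},\qquad C_\alpha=\frac{\Gamma(1+\alpha)}{\alpha^\alpha(1-\alpha)^{1-\alpha}}.$$

The proof is in Appendix H. For $\alpha=1/2$ the constant is $\sqrt\pi$.

## VII. CONCLUSION

For extendable contracts, a log-convex price list determines its own hardest demand process. One sample of that process yields an exactly optimal provisioning algorithm. For reactive fixed-term contracts, the same process determines the optimal ratio up to an additive logarithmic term.

Two cases remain open. We do not determine $R^{\rm fix}$ exactly. We also do not cover lists that violate (1), such as the two-duration menu with multi-slot billing cycles in [1].

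## APPENDIX A: PROOF OF LEMMA 1

Monotonicity and translation invariance are immediate. Covering the layers separately shows that $\mathrm{OPT}(v)$ is at most the stated sum.

For the converse, take an optimal cover. If two intervals $I,I'$ intersect and are not nested, replace them by $I\cup I'$ and $I\cap I'$. Coverage is unchanged, and the cost does not rise because $c$ is concave. The sum of squared lengths strictly increases while the sum of lengths is fixed, so the process ends.

The intervals now form a forest under inclusion, with equal intervals arranged in a chain. Those at depth $i$ cover every slot with $v(t)\ge i$. This proves the formula.

Apply it to $v=\mathbf 1_A+\mathbf 1_{A'}$. We obtain $\Phi(A\cup A')+\Phi(A\cap A')=\mathrm{OPT}(v)\le\Phi(A)+\Phi(A')$. ∎

## APPENDIX B: PROOF OF LEMMA 2

It suffices to treat finite $B$ and pass to the limit.

(a) The first statement follows from Lemma 1. Adding a one-slot interval gives $\Delta(B)\le c(1)$. In a cover of $\{0\}\cup B$, deleting all slots $\le0$ saves at least $p_\infty$ and leaves a cover of $B$.

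(b) Take an optimal cover of $A\cup(s+B)$. If it contains $s$, then $\Delta_s(A,B)=0$ and we are done. Otherwise each interval lies on one side of $s$. Shifting those on the right by one slot gives
$$\Phi(A\cup(s+1+B))\le\Phi(A\cup(s+B)).$$
Next take an optimal cover of $A\cup\{s+1\}\cup(s+1+B)$. Delete slot $s$ from the time axis and move all later slots one step left. No interval grows, so
$$\Phi(A\cup\{s\}\cup(s+B))\le\Phi(A\cup\{s+1\}\cup(s+1+B)).$$
Adding the two inequalities proves (b).

(c) It suffices to show $\Phi(A\cup X)=\Phi(A)+\Phi(X)$ for every finite $X\subset[s,\infty)$. The inequality $\le$ is clear. Take any cover of $A\cup X$. If no interval meets both sets, it costs at least $\Phi(A)+\Phi(X)$. Otherwise some interval contains $[\max A,s]$. Deleting its slots before $s$ saves at least $p_\infty(s-\max A)\ge\Phi(A)$ and leaves a cover of $X$. ∎

## APPENDIX C: PROOFS OF LEMMAS 3 AND 4

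*Proof of Lemma 3.* The probability that none of the slots $t+1,\dots,t+j$ silences $t+j$ is
$$\prod_{i=0}^{j-1}\frac{p_{i+1}}{p_i}=u_j.$$
This event is necessary for $t+j\in B$. It is independent of $L_1,\dots,L_t$, which determine $B_t$. This proves (2), and the case $t=0$ gives $\Pr[j\in B]=u_j$.

If $j\in B$, no silence that starts by slot $j$ reaches a later slot. The rest of $B$ is then generated afresh by $L_{j+1},L_{j+2},\dots$. This gives the regeneration property and the i.i.d. gaps. If a gap could be infinite, $|B|$ would be geometric with finite mean. That contradicts $\sum_j u_j=\infty$. ∎

*Proof of Lemma 4.* Let $F\subset(-\infty,t]$ be finite. Add the points of $t+B_n$ to $F$ from right to left. The point $t+j$ is present with probability $u_j$. Given its presence, the points to its right form a shifted copy of $B_{n-j}$. Hence
$$\mathbb E\,\Phi(F\cup(t+B_n))-\Phi(F)=\sum_{j=1}^nu_j\,m^{n-j}_{t+j}(F). \tag{6}$$
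Subtract (6) for $F=A'$ from (6) for $F=A$. The left side becomes $\Phi(A')-\Phi(A)-m^n_t(A)$, which proves (3).

By Lemma 2(c), the terms of (3) with $j\ge\Phi(A')/p_\infty$ vanish for every $n$. Each of the finitely many other terms converges as $n\to\infty$, by bounded convergence. This proves (4). ∎

## APPENDIX D: PROOF OF THEOREM 1

*Upper bound.* Let $x_s(A)$ be the probability that $\Delta_s(A,B)\le\theta$ for the accepted pair $(B,\theta)$. Since $0\le\Delta_s(A,B)\le\Delta(B)\le p_0$,
$$x_s(A)=\frac{\mathbb E[\Delta(B)-\Delta_s(A,B)]/p_0}{\mathbb E[\Delta(B)]/p_0}=1-\frac{m_s(A)}{\kappa}.$$

Let a demand arrive at $t$ after the history $A$, and put $A'=A\cup\{t\}$. By Lemma 2, a slot $s\ge t$ is already reserved exactly when $\Delta_s(A,B)\le\theta$. This includes the case $A=\emptyset$, in which nothing is reserved. The expected payment in slot $t$ is therefore
$$p_0\big(1-x_t(A)\big)+\sum_{j\ge1}p_j\big(x_{t+j}(A')-x_{t+j}(A)\big).$$
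By (4), this equals $(p_0/\kappa)(\Phi(A')-\Phi(A))$. Summing over demands and layers gives $(p_0/\kappa)\,\mathrm{OPT}(v)$.

*Lower bound.* Give any online algorithm the demand $V\cdot\mathbf 1_{B_T}$, for a positive integer $V$, and condition on its random choices. Let $n_{t,j}$ be the number of VMs for which it pays, in slot $t$, for slot $t+j$. Backup use counts as $j=0$. Then $n_{t,j}$ is a function of $B_t$, and feasibility gives
$$V|B_T|\le\sum_{t,j}n_{t,j}\mathbf 1[t+j\in B].$$
Take expectations, apply (2) and multiply by $p_0$:
$$\mathbb E[\text{cost}]\ge Vp_0\,\mathbb E|B_T|=V(p_1+\dots+p_T). \tag{7}$$

By (6) with $F=\emptyset$,
$$\mathbb E\,\Phi(B_T)=\sum_{j=1}^Tu_j\,\mathbb E\,\Delta(B_{T-j})=\kappa\,\mathbb E|B_T|+o(T). \tag{8}$$
The last step uses $u_j\le1$ and $\mathbb E\,\Delta(B_n)\to\kappa$. Since $\mathbb E|B_T|\ge Tp_\infty/p_0$, equation (8) gives the stated limit. Together, (7) and (8) rule out every ratio below $p_0/\kappa$, whatever the additive constant. ∎

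## APPENDIX E: PROOF OF THEOREM 2

By Lemma 2(a) and (b), $\Delta_s(A,B_{T-s})$ is nonincreasing in $A$ and nondecreasing in $s$. So the modified algorithm is legal. After history $A$, it holds slot $s$ with probability $1-m_s^{T-s}(A)/p_0$.

By (6), its expected payment for one layer in slot 0 is
$$\sum_{j=1}^Tp_j\Big(1-\frac{m_j^{T-j}(\emptyset)}{p_0}\Big)=c(T)-\mathbb E\,\Phi(B_T).$$
Its expected payment at a demand slot $t$ is the left side of (3) with $n=T-t$. These later payments sum to the offline cost of the layer. Adding the $V$ layers gives the claimed regret on every sequence.

By (7) and Lemma 1, every algorithm has at least this expected regret on the random demand $V\cdot\mathbf 1_{B_T}$. The asymptotic form follows from (8) and $c(T)=p_0\mathbb E|B_T|=Tp_\infty+o(T)$. ∎

## APPENDIX F: PROOF OF THE UPPER BOUND IN THEOREM 3

Both directions use the identity
$$W(R)=\int_0^a\sum_{k\ge0}\exp\big(-J_R(e^{h+ka})\big)\,dh\qquad(a>0). \tag{9}$$

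**Lemma 5.** *If $R\ge4$ and $W(R)\le1$, then $R^{\rm fix}\le(1+2/R)\,e^{1/R}(R+8\ln R)$.*

*Proof.* **Parameters.** By (9) with $a=1/R$, there is a grid $z_k=e^{h+k/R}$ with $0\le h\le1/R$ and $\sum_ke^{-J_R(z_k)}\le R$. Since $z/D(z)\to p_\infty$, some index $K$ satisfies $z_K\le e^{1/R}p_\infty D(z_K)$. We use the classes $0,\dots,K$.

Put $R'=R+8\ln R$ and $\hat J_k=J_{R'}(z_k)$. Let $\lambda_k$ attain this supremum, and let $w_k=1/(e^{\hat J_k}-1)$. By the definition of $J_R$ and (5),
$$\hat J_k\ge(R'/R)\,J_R(z_k)\ge J_R(z_k)+2\ln R.$$
Hence $\delta:=\sum_kw_k\le2\sum_ke^{-\hat J_k}\le2/R$.

**Cost.** At most one contract is live at a time. We claim that one of class $k$ is live with probability $x_k$. Memorylessness preserves this in step 1. Before step 2, the probability of having no contract is $1-\sum_kx_k$, which is also the total increase in step 2. So step 3 buys class $k$ with probability equal to the increase of $x_k$, and the claim follows by induction.

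A class-$k$ contract has expected price $U(\lambda_k)$. The expected payment in slot $t$ is thus
$$\int_0^{y_t}\sum_k(x_k+w_k)\,dy\le(1+\delta)\,y_t.$$

**Comparison with the optimum.** The quantity $\ln(1+x_k/w_k)$ stays in $[0,\hat J_k]$. It falls by at most $\lambda_k$ in step 1 and rises by $y_t/U(\lambda_k)$ in step 2. So for any interval $I$ of length $\tau$,
$$\sum_{t\in I}y_t\le U(\lambda_k)(\hat J_k+\lambda_k\tau)\le R'z_k\max\{1,\tau/D(z_k)\}.$$
Here we used $U(\lambda_k)(\hat J_k+\lambda_kD(z_k))=R'z_k$.

If $\tau\le D(z_K)$, take the least $k$ with $z_k\ge c(\tau)$. Then $\tau\le D(z_k)$ and $z_k\le e^{1/R}c(\tau)$. Otherwise take $k=K$ and use $p_\infty\tau\le c(\tau)$. In both cases $\sum_{t\in I}y_t\le e^{1/R}R'c(\tau)$.

Since $y$ is supported on the demand set $A$, summing over an optimal cover gives $\sum_ty_t\le e^{1/R}R'\,\Phi(A)$. Lemma 1 extends the bound to integer demands. ∎

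## APPENDIX G: PROOF OF THE LOWER BOUND IN THEOREM 3

Give the points $S_0,S_1,\dots$ independent exponential weights $\xi_0,\xi_1,\dots$ of mean 1. For $y\ge0$, let $\sigma(y)=S_n$, where $n$ is the largest integer with $\xi_0+\dots+\xi_{n-1}\le y$. If $\sigma(y)<\tau$, then the points in $[0,\tau)$ have total weight greater than $y$.

The process $\sigma$ is compound Poisson, with
$$\mathbb E\,e^{-\lambda\sigma(y)}=e^{-y\varphi(\lambda)},\qquad\varphi(\lambda)=1-\mathbb E\,e^{-\lambda S_1}=1/U(\lambda).$$
The last equality holds because $U(\lambda)=\sum_n\mathbb E\,e^{-\lambda S_n}$ by Lemma 3.

### A. Dense Windows Give Cheap Covers

Fix $\rho>0$ and an integer $\bar\tau$. Call $S_i$ *good* if, for some $1\le\tau\le\bar\tau$, the points in $[S_i,S_i+\tau)$ have total weight at least $\rho\,c(\tau)$.

**Lemma 6.** $\kappa\le1/\rho+\Pr[S_0\text{ is not good}]$.

*Proof.* Cover $S_0,\dots,S_{n-1}$ from left to right. At the first uncovered point, buy a witnessing interval if the point is good, and buy one slot otherwise. The intervals are disjoint and contain only points of index below $n+\bar\tau$. Every point has the same probability of being good. Therefore
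$$\mathbb E\,\Phi(\{S_0,\dots,S_{n-1}\})\le(n+\bar\tau)/\rho+n\Pr[S_0\text{ is not good}].$$
Adding the points from right to left and using Lemma 2(a) shows that the left side is at least $n\kappa$. Divide by $n$ and let $n\to\infty$. ∎

### B. The Probability of a Dense Window

We use two published inequalities for a sum $Z$ of $n$ i.i.d. variables $Z_i$.

- **Berry–Esseen [18].** The distribution function of the standardized sum differs from the standard normal one by at most $n\,\mathbb E|Z_1-\mathbb EZ_1|^3/(\operatorname{Var}Z)^{3/2}$.
- **Feige [19].** If the $Z_i$ are nonnegative with mean $\mu>0$, then $\Pr[Z<(n+1)\mu]\ge1/13$.

Let $Z$ be compound Poisson with jumps in $(0,a]$, mean $m$ and variance $\omega^2$. Split it into $n$ i.i.d. parts and let $n\to\infty$. Then $n\,\mathbb E|Z_1-\mathbb EZ_1|^3$ tends to the third moment of the jump intensity, which is at most $a\omega^2$. So the normal approximation has error at most $a/\omega$, and $\Pr[Z\le m]\ge1/13$.

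If $\omega\ge10a$, we use that the normal density exceeds $0.24$ on $[-1,0]$. This gives $\Pr[m-10a\le Z\le m]\ge(2.4-2)a/\omega$. If $\omega<10a$, Chebyshev's inequality gives $\Pr[Z<m-60a]\le1/36$, and $1/13-1/36>1/21$. In either case,
$$\Pr[m-60a\le Z\le m]\ge\min\{0.4\,a/\omega,\ 1/21\}. \tag{10}$$
If $\omega=0$, the probability is 1.

**Lemma 7.** *Let $y>0$, $\tau\ge1$ and $0<\varepsilon<1$. If $J=\sup_{\lambda>0}[y\varphi(\lambda)-\lambda\tau]\ge21$, then*
$$\Pr[\sigma((1-\varepsilon)y)<\tau]\ge J^{-64}e^{-(1-\varepsilon)J}.$$

*Proof.* At the maximizing $\lambda$ we have $y\varphi'(\lambda)=\tau$. Hence
$$J=y\,\mathbb E\,g(\lambda S_1),\qquad g(x)=1-(1+x)e^{-x}.$$
Note that $g(x)\ge x^2e^{-x}/2$ for $x\ge0$, and $g(x)\ge1/2$ for $x\ge2$.

Put $y'=(1-\varepsilon)y$ and $X=\lambda\sigma(y')$. Let $Q$ be the probability measure with density $e^{-X+y'\varphi(\lambda)}$. Comparing Laplace transforms shows that, under $Q$, the variable $X$ is compound Poisson with intensity
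$$\nu(dx)=y'e^{-x}\Pr[\lambda S_1\in dx].$$
Its mean is $(1-\varepsilon)\lambda\tau$, and its variance is at most $2J$.

Let $a=\ln J\ge3$. Since $y\Pr[\lambda S_1>a]\le2J$, the jumps larger than $a$ have total intensity at most 2 and contribute at most $2a$ to the mean. With $Q$-probability at least $e^{-2}$ there is no such jump. Apply (10) to the independent sum of the other jumps, for which the right side of (10) is at least $1/J$. We get
$$Q\big[(1-\varepsilon)\lambda\tau-62a\le X\le(1-\varepsilon)\lambda\tau\big]\ge e^{-2}/J\ge J^{-2}.$$
On this event $\sigma(y')<\tau$. Also, the density of the original measure with respect to $Q$ is $e^{X-y'\varphi(\lambda)}\ge J^{-62}e^{-(1-\varepsilon)J}$. ∎

### C. Combining the Time Scales

**Lemma 8.** *If $R$ exceeds an absolute constant and $W(R)>1$, then $R^*\ge R-O(\ln R)$, with an absolute implied constant.*

*Proof.* Put $\varepsilon=400\ln R/R$, and take $R$ large enough that $\varepsilon\le1/2$. By (9) with $a=4\ln R$, there are $z_0,\dots,z_K\ge1$ with
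$$z_k=R^4z_{k-1},\qquad\sum_ke^{-J_R(z_k)}>\frac1{4\ln R}.$$
Define $\tau_k=D(z_k)$, $\tau_k'=\tau_k+\lfloor\varepsilon\tau_k\rfloor$, $y_k=(1-\varepsilon)Rz_k$ and $y_{-1}=0$. Let $q_k=\Pr[\sigma(y_k)<\tau_k]$.

For $J\ge R/4$, the function $\varepsilon J-64\ln J$ is increasing and at least $36\ln R$. So (5) and Lemma 7 give $q_k\ge R^{36}e^{-J_R(z_k)}$. In particular,
$$\sum_kq_k\ge2\ln R. \tag{11}$$

Next we show that the earlier scales rarely use much time. For $x>0$,
$$\Pr[\sigma(y)>x]\le\frac{\mathbb E[1-e^{-\sigma(y)/x}]}{1-e^{-1}}\le\frac{2y}{U(1/x)}.$$
Take $x=\varepsilon\tau_k$. Concavity of $c$ and $z_k<c(\tau_k+1)\le2c(\tau_k)$ give
$$U(1/x)\ge c(\lfloor x\rfloor+1)/e\ge\varepsilon c(\tau_k)/e\ge\varepsilon z_k/(2e).$$
Therefore
$$\Pr[\sigma(y_{k-1})>\varepsilon\tau_k]\le\frac{4e}{\varepsilon R^3}\le\eta:=R^{-2}. \tag{12}$$

Let $F_k$ be the event that $\sigma(y_i)\ge\tau_i'$ for all $0\le i\le k$. Put $f_k=\Pr[F_k]$ and $f_{-1}=1$. By (12), with probability at least $f_{k-1}-\eta$, both $F_{k-1}$ and $\sigma(y_{k-1})\le\varepsilon\tau_k$ hold.

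The increment $\sigma(y_k)-\sigma(y_{k-1})$ is independent of these two events. It is less than $\tau_k$ with probability at least $q_k$. When all three events occur, $\sigma(y_k)<\tau_k'$. Hence
$$f_k-\eta\le(1-q_k)(f_{k-1}-\eta),$$
and (11) gives $f_K\le2R^{-2}$.

Since $c(\tau_k')\le(1+\varepsilon)z_k$, outside $F_K$ the point $S_0$ is good for $\rho=R(1-\varepsilon)/(1+\varepsilon)$ and $\bar\tau=\tau_K'$. Theorem 1 and Lemma 6 now give
$$\frac1{R^*}=\kappa\le\frac{1+\varepsilon}{(1-\varepsilon)R}+\frac2{R^2}=\frac{1+O(\ln R/R)}{R}.\qquad∎$$

*Proof of Theorem 3.* By Lemma 2(a), $R^*\le1/p_\infty$. Lemma 8 then forces $W(R)\le1$ for all large $R$, so $\Lambda$ is finite. Since $W$ is nonincreasing, Lemma 5 at $R=\Lambda+1$ gives the upper bound. If $\Lambda$ is large, Lemma 8 at $R=\Lambda-1$ gives the lower bound. Otherwise the lower bound follows from $R^*\ge1$ by enlarging $C$. ∎

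## APPENDIX H: PROOF OF THEOREM 4

Write $b=\ln\ln H$ and $G=\Gamma(1+\alpha)$. By Theorem 3, it suffices to show $\Lambda\sim C_\alpha b^{1-\alpha}$.

We have $\alpha H^{\alpha-1}\le p_\infty\le H^{\alpha-1}$ and $\tau^\alpha\le c(\tau)\le\tau^\alpha+H^{\alpha-1}\tau$. Also $U(\lambda)=\mathbb E\,c(\lceil\xi/\lambda\rceil)$ for an exponential variable $\xi$ of mean 1. Hence
$$G\lambda^{-\alpha}\le U(\lambda)\le G\lambda^{-\alpha}+H^{\alpha-1}/\lambda+1. \tag{13}$$
Fix $\gamma\in(0,1)$ and let $H$ be large.

*Lower bound.* Let $R=(1-\gamma)C_\alpha b^{1-\alpha}$. Uniformly for $z\in[H^{\alpha/2},H^\alpha]$, we have $z/D(z)^\alpha\to1$. Elementary calculus gives, for $M>0$,
$$\sup_{x>0}(Mx^\alpha-x)=\big(M\alpha^\alpha(1-\alpha)^{1-\alpha}\big)^{1/(1-\alpha)}.$$
With (13), this yields
$$J_R(z)\le\Big(\frac{Rz}{C_\alpha D(z)^\alpha}\Big)^{1/(1-\alpha)}\le(1-\gamma/2)\,b.$$
Thus $W(R)\ge(\alpha/2)(\ln H)^{\gamma/2}>1$.

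*Upper bound.* Let $R=(1+\gamma)C_\alpha b^{1-\alpha}$. Split the integral $W(R)$ according to $D=D(z)$.

1. If $D<b^2$, then $z\le b^2+1$. By (5), this range contributes at most $e^{-R/4}\ln(b^2+1)=o(1)$.

2. If $b^2\le D\le H$, take $\lambda=x/D$ with $x=\alpha b/(1-\alpha)$. Both $x$ and $D/x$ tend to infinity, so (13) gives $U(\lambda)=(1+o(1))G(D/x)^\alpha$ uniformly. Since $z\ge D^\alpha$,
$$J_R(z)\ge(1-o(1))\frac{Rx^\alpha}{G}-x=\frac{1+\gamma-\alpha-o(1)}{1-\alpha}\,b\ge(1+\gamma/2)\,b.$$
Here $z\le2H^\alpha$, so this range contributes at most $\ln(2H^\alpha)(\ln H)^{-1-\gamma/2}=o(1)$.

3. If $D>H$, take $\lambda=1/H$. We have $U(\lambda)\le2H^\alpha$ and $z\ge p_\infty D\ge\alpha H^{\alpha-1}D$. So $J_R(z)\ge(R/2-1/\alpha)\,z/H^\alpha$. Since $z\ge H^\alpha$, this range contributes at most $\int_1^\infty e^{-(R/2-1/\alpha)\zeta}\,d\zeta=o(1)$.

Hence $W(R)\le1$ for large $H$. As $\gamma$ was arbitrary, $\Lambda\sim C_\alpha b^{1-\alpha}$. ∎
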